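\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RRR}{\mathbb R}
\newcommand{\SSS}{\mathbb S}
\newcommand{\CCC}{\mathfrak C}
\newcommand{\KKK}{\mathcal K}
\newcommand{\HHH}{\mathcal H}
\newcommand{\UUU}{\mathcal U}
\newcommand{\Om}{\Omega}
\newcommand{\pl}{\partial}
\newcommand{\ve}{\varepsilon}
\newcommand{\vphi}{\varphi}
\newcommand{\lam}{\lambda}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\sing}{\operatorname{sing}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\diam}{\operatorname{diam}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{zam}{Remark}

\title{The gradients of a solution to Newton's least resistance problem form a nowhere dense set}
\author{Claude}
\date{Autonomous unpublished manuscript}

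\begin{document}
\maketitle

\begin{abstract}
Let $\Om\subset\RRR^d$, $d\ge2$, be a convex body, and let $u$ minimize $\int_\Om f(\nabla u)\,dx$ among convex functions with $0\le u\le M$. We prove that if $f$ is bounded, continuous, and affine on no open set, then the gradients of $u$ form a nowhere dense subset of $\RRR^d$. Conversely, every admissible function with this property is a minimizer for some such $f$. A version of the result holds for unbounded $f$. It follows that near every extreme point of the epigraph of $u$, the normals at singular points cover an open subset of the sphere. This strengthens Plakhov's theorem that extreme points are limits of singular points, which was proved for $d=2$ and for $C^2$ integrands with a condition on $f''$. The results apply to Newton's integrand $f(\xi)=(1+|\xi|^2)^{-1}$ in every dimension.
\end{abstract}

\begin{quote}{\small{\bf Key words and phrases:}
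Newton's problem of least resistance, convex geometry, Monge--Amp\`ere measure, balayage, nose stretching.}
\end{quote}

\section{Introduction}

{\bf 1.1.}\,
In the {\it Principia}, Newton asked which convex body of revolution of given length and width meets the least resistance in a medium of non-interacting particles that bounce off it elastically. Buttazzo and Kawohl \cite{BK} proposed to drop the symmetry. One then has to minimize
\begin{equation}\label{F}
F(u)=\int_\Om f(\nabla u(x))\,dx
\end{equation}
in the class
$$
\CCC_M=\{u:\Om\to\RRR:\ 0\le u\le M,\ u\text{ is convex}\},
$$
where $\Om\subset\RRR^2$ is a convex body (a compact convex set with nonempty interior), $M>0$, and $f(\xi)=(1+|\xi|^2)^{-1}$.

A solution $u$ exists, and $|\nabla u|$ takes no values in $(0,1)$ \cite{BFK}. Brock, Ferone and Kawohl \cite{BrFK} showed that $\det u''=0$ on every open set where $u$ is $C^2$. Lachand-Robert and Peletier \cite{LP} showed that $u$ is strictly convex on no open set. Restrictions on the dihedral angles along the ridges of the graph were found in \cite{ridges}. In the computations of \cite{LO,W} the graph consists of developable pieces, so that its normals fill only a few curves on the sphere.

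The results closest to ours are due to Plakhov, who treats general integrands. Recall that a boundary point of a convex set $C$ is {\it singular} if more than one hyperplane supports $C$ there. We write $\sing(C)$ and $\ext(C)$ for the sets of singular and of extreme points, and $\epi(u)$ for the epigraph of $u$. In \cite{nose} Plakhov introduced the method of nose stretching. He proved with it that for bounded continuous $f$ at least one solution satisfies inclusion \eqref{incl} below, and that a solution violating the inclusion belongs to an infinite-dimensional family of solutions. For all solutions he obtained the following.

\begin{theorem}[Theorem 3 in \cite{P}]\label{tP}
Let $d=2$ and $f\in C^2(\RRR^2)$. Suppose that the smallest eigenvalue of $f''$ vanishes only on a nowhere dense set. Then every minimizer $u$ of \eqref{F} in $\CCC_M$ satisfies
\begin{equation}\label{incl}
\ext(\epi(u))\subset\overline{\sing(\epi(u))}.
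\end{equation}
\end{theorem}

{\bf 1.2.}\,
Inclusion \eqref{incl} restricts $u$ only on open sets where it is $C^1$. The aim of this paper is to prove a stronger property, which concerns all the gradients of $u$. We do so in every dimension and without differentiability of $f$.

From now on $\Om$ is a convex body in $\RRR^d$, $d\ge2$, and $f:\RRR^d\to\RRR$ is continuous. Functions in $\CCC_M$ are taken lower semicontinuous, which can be arranged without changing $F$, and equal to $+\infty$ outside $\Om$. A {\it solution} is a function that minimizes $F$ among those $u\in\CCC_M$ for which $f(\nabla u)$ is integrable. We call $f$ {\it nowhere affine} if there is no ball on which it is affine. Put
$$
G(u)=\overline{\{\nabla u(x):\ x\in\inter\Om,\ u\text{ is differentiable at }x\}},
$$
$$
P(u)=\{\xi\in\RRR^d:\ u-\langle\xi,\cdot\rangle\text{ attains its minimum only in }\inter\Om\}.
$$
The set $P(u)$ is open. Our main result is as follows.

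\begin{theorem}\label{tmain}
Let $f$ be continuous, let $u$ be a solution, and let $W\subset G(u)$ be a nonempty open set. Assume that $f$ is bounded or that $W\subset P(u)$. Then $f$ is affine on some ball contained in $W$.

Consequently, if $f$ is nowhere affine then $G(u)\cap P(u)$ is nowhere dense, and if $f$ is also bounded then $G(u)$ is nowhere dense.
\end{theorem}

Newton's integrand is bounded and nowhere affine. Thus the surface area measure of every body of least resistance has nowhere dense support. To our knowledge this is new even when $\Om$ is a disc.

\begin{corollary}\label{c1}
Let $f$ be continuous and nowhere affine, let $u$ be a solution, and let $\UUU\subset\RRR^{d+1}$ be a neighborhood of an extreme point of $\epi(u)$. Then the outward unit normals to $\epi(u)$ at the points of $\sing(\epi(u))\cap\UUU$ cover a nonempty open subset of $\SSS^d$. In particular, \eqref{incl} holds.
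\end{corollary}

\begin{proof}
The extreme point has the form $\check r=(\check x,u(\check x))$. We may take $\UUU$ to be an open ball of radius less than 1 centered at $\check r$. Let $C=\epi(u)\cap\{z\le M+1\}$. The convex hull of $C\setminus\UUU$ is compact and misses $\check r$, so some linear functional is smaller at $\check r$ than everywhere on $C\setminus\UUU$. Since $(\check x,M+1)\in C\setminus\UUU$, the functional can be written as $z-\langle\xi,x\rangle$. Hence there is a nonempty open set $W$ of slopes $\xi$ whose hyperplanes of support touch $\epi(u)$ only in $\UUU$.

If $W$ meets $P(u)$, then the open set $(W\cap P(u))\setminus G(u)$ is nonempty by Theorem \ref{tmain}. Its elements are not gradients of $u$, so the corresponding points of contact are singular. If $W$ misses $P(u)$, then each $\xi\in W$ has a point of contact over $\pl\Om$. That point also lies on a vertical hyperplane of support, and so is singular.
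\end{proof}

For this class of integrands the conclusion of Theorem \ref{tmain} cannot be improved.

\begin{corollary}\label{c2}
A function $u\in\CCC_M$ is a solution for some bounded, continuous, nowhere affine $f$ if and only if $G(u)$ is nowhere dense. In that case $f$ can be chosen of class $C^\infty$.
\end{corollary}

\begin{proof}
Necessity is Theorem \ref{tmain}. Let $G(u)$ be nowhere dense, take a bounded $C^\infty$ function $f_0\ge0$ with zero set $G(u)$, and put $f_t(\xi)=e^{-t|\xi|^2}f_0(\xi)$, $t>0$. Then $u$ is a solution for each $f_t$. On a given ball at most one $f_t$ is affine, because the ball contains an open set where $f_0>0$, and $e^{c|\xi|^2}$ with $c\ne0$ is not a rational function there. Considering rational balls, we see that $f_t$ is nowhere affine for all but countably many $t$.
\end{proof}

\begin{zam}\rm
The integrands of Theorem \ref{tP} are nowhere affine, so Corollary \ref{c1} contains that theorem. It also covers nonsmooth integrands and degenerate ones such as $f(\xi)=\xi_1^2$. The assumption that $f$ is nowhere affine cannot be omitted. As noted in \cite{P}, if $f\ge0$ vanishes near the origin then every $u\in\CCC_M$ with small gradient is a solution.
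\end{zam}

\begin{zam}\rm
Inclusion \eqref{incl} does not imply that $G(u)$ is nowhere dense. Let $d=2$, let $\psi(x)=(x_1^4+x_2^2)^{1/2}$, and put $u(x)=|x|^2+\sum_k2^{-k}\psi(x-x^k)$, where the distinct points $x^k$ are dense in $\Om$. This strictly convex function is singular exactly at the points $x^k$, so it satisfies \eqref{incl}. Its subdifferentials at these points are segments, and therefore $G(u)$ contains the nonempty open set $P(u)$.
\end{zam}

{\bf 1.3.}\,
We work with the Legendre transform $v=u^*$. For a finite convex function $w$ on $\RRR^d$, let $\nu_w(E)=|\pl w(E)|$ be its Monge--Amp\`ere measure. Here $|\cdot|$ denotes Lebesgue measure; for a measure it will denote the total mass. The measure $\nu_w$ is the image of Lebesgue measure under $\nabla w^*$. It depends on $w$ locally, and it is weakly continuous under locally uniform convergence of $w$ \cite[Chapter 1]{G}. In particular,
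$$
F(u)=\int f\,d\nu_v,\qquad G(u)=\supp\nu_v .
$$
This is a form of the linear representation of resistance by the surface area measure, used in \cite{CaL,nose}.

Let $h_\Om$ be the support function of $\Om$. For convex $w$, one has $w^*\in\CCC_M$ if and only if $h_\Om-M\le w\le h_\Om$. We shall often use the following consequence.
\begin{quote}
(A) Let $u\in\CCC_M$ and $v=u^*$. If $w\ge v$ is convex and coincides with $v$ at the origin and outside a bounded set, then $w^*\in\CCC_M$.
\end{quote}
Indeed, $w(\xi)\le w(0)+\lim_{t\to\infty}w(t\xi)/t=v(0)+h_\Om(\xi)\le h_\Om(\xi)$. In this situation $\nu_w-\nu_v$ has compact support, so integrability of $f(\nabla u)$ implies that of $f(\nabla w^*)$.

Theorem \ref{tmain} will be deduced from two theorems and a lemma. The first theorem is a necessary condition of optimality along ridges, and it is the main new ingredient. We write $\HHH^{d-1}$ for Hausdorff measure.

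\begin{theorem}\label{tridge}
Let $u$ be a solution. There is a set $N\subset\Om$ with $\HHH^{d-1}(N)=0$ such that for every $x\in\Om\setminus N$ the following holds. The set $\pl u(x)$ lies in a straight line, and if $\xi^0\in G(u)$ belongs to its relative interior, then there is an affine function $l$ with $l(\xi^0)=f(\xi^0)$ and $l\le f$ on $\pl u(x)$.
\end{theorem}

The second theorem concerns nose stretching. The variation is that of \cite{nose}, where it is applied to a regular part of the surface. Theorem \ref{tridge} allows us to apply it across singular points.

\begin{theorem}\label{tnose}
Let $u$ be a solution, $v=u^*$, and let $\ell$ be an affine function such that $S=\{v<\ell\}$ is nonempty and bounded. Assume that

{\rm(i)} $\overline S\subset G(u)$;

{\rm(ii)} $0\notin S$, and $v>h_\Om-M$ on $\overline S$;

{\rm(iii)} $f$ is bounded or $\overline S\subset P(u)$.\\
Then for $0\le s<1$ the function $u^{(s)}=\big(v+s(\ell-v)_+\big)^*$ is a solution, and $G(u^{(s)})\supset G(u)$.
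\end{theorem}

\begin{lemma}\label{lrigid}
Let $u$ be a solution, $v=u^*$, and let $\ell_0$ be an affine function such that $S_0=\{v<\ell_0\}$ is nonempty, bounded, and does not contain $0$. Let $\KKK$ be the set of convex functions $w$ with $v\le w\le\max\{v,\ell_0\}$. If $F(w^*)=F(u)$ for all $w\in\KKK$, then $f$ is affine on $S_0$.
\end{lemma}

Theorems \ref{tridge} and \ref{tnose} are proved in Section \ref{s2}, and Lemma \ref{lrigid} in Section \ref{s3}.

\begin{proof}[Proof of Theorem \ref{tmain}]
The measure $\nu_{h_\Om}$ is concentrated at the origin, whereas $W\subset\supp\nu_v$. Hence $v$ does not coincide with $h_\Om-M$ on $W\setminus\{0\}$. Shrinking $W$, we assume that $0\notin W$ and that $v>h_\Om-M$ on $W$.

Choose a point of differentiability $x^0\in\inter\Om$ with $\nabla u(x^0)\in W$, and let $\ell_0(\xi)=\langle x^0,\xi\rangle-z^0$ with $z^0<u(x^0)$. As $z^0\to u(x^0)$, the set $S_0=\{v<\ell_0\}$ shrinks to the point $\nabla u(x^0)$. Fix $z^0$ so that $\overline{S_0}$ is a compact subset of $W$. Define $\KKK$ as in Lemma \ref{lrigid}, with the uniform metric. By (A), $w^*\in\CCC_M$ for all $w\in\KKK$. The functional $w\mapsto F(w^*)$ is continuous on $\KKK$, since $\nu_w=\nu_v$ outside $\overline{S_0}$. Put
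$$
\KKK_0=\{w\in\KKK:\ w^*\text{ is a solution and }W\subset G(w^*)\}.
$$

Take $w\in\KKK_0$ and an affine function $\ell\le\max\{v,\ell_0\}$. The set $\{w<\ell\}$ is contained in $S_0$. If it is nonempty, then $w^*$ and $\ell$ satisfy conditions (i) and (ii) of Theorem \ref{tnose}. To check (iii), let $W\subset P(u)$ and suppose that $\xi\in\overline{S_0}\cap\pl w^*(x)$ for some $x\in\pl\Om$. If $n$ is an outward normal to $\Om$ at $x$, then the ray $\xi+tn$, $t\ge0$, lies in $\pl w^*(x)$. This ray contains a point $\xi'\in W\setminus\overline{S_0}$. Since $w=v$ near $\xi'$, we get $x\in\pl v(\xi')$, contrary to $\xi'\in P(u)$.

Thus Theorem \ref{tnose} gives $w+s(\ell-w)_+\in\KKK_0$ for $0\le s<1$. Letting $s\to1$, we see that the continuous map $w\mapsto\max\{w,\ell\}$ takes $\KKK_0$, and hence $\overline{\KKK_0}$, into $\overline{\KKK_0}$. As $v\in\KKK_0$, the set $\overline{\KKK_0}$ contains every function $\max\{v,\ell_1,\dots,\ell_k\}$ with affine $\ell_i\le\max\{v,\ell_0\}$. Such functions are dense in $\KKK$. Therefore $F(w^*)=F(u)$ on $\KKK$, and $f$ is affine on $S_0$ by Lemma \ref{lrigid}.
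\end{proof}

The set $G(u)$ may be nowhere dense and have positive measure; for $u(x)=\sum_i\phi(x_i)$ on a cube it can be a product of Cantor sets of positive length. By Corollary \ref{c2}, continuity and nowhere affineness of $f$ do not exclude this. We expect that it does not happen for Newton's integrand, but we have no proof.
\vspace{2mm}

{\bf Conjecture.} {\it If $f(\xi)=(1+|\xi|^2)^{-1}$, then $|G(u)|=0$ for every solution $u$.}

\section{Proofs of Theorems \ref{tridge} and \ref{tnose}}\label{s2}

\subsection{A toy example}

This subsection only explains the role of Theorem \ref{tridge} and is not used later. Let $d=1$. From a point $O=(0,z^0)$ below the graph of a solution $u$ draw the two lines of support. Suppose that they have slopes $\xi_\pm$ and touch the graph over interior points $y_-<0<y_+$. Put
$$
F_{\rm cap}=\int_{y_-}^{y_+}f(u')\,dx,\qquad F_{\rm cone}=|y_-|f(\xi_-)+y_+f(\xi_+).
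$$
Dilate $\epi(u)$ from $O$ with ratio $1+\ve$ and intersect the result with $\epi(u)$. If $u$ is differentiable at $y_\pm$, then $F$ changes by $\ve(F_{\rm cap}-F_{\rm cone})+o(\ve)$. Hence $F_{\rm cone}\le F_{\rm cap}$, and the graph can be stretched towards $O$ at no cost.

Now let $u$ have a corner at $y_+$, with one-sided slopes $p<\xi_+<q$. The arc removed near $y_+$ then has slopes close to $p$ and to $q$. In the formula for the change of $F$, the number $f(\xi_+)$ is replaced with the value at $\xi_+$ of the chord of $f$ over $[p,q]$. The argument survives if $f(\xi_+)$ does not exceed this value.

For $d=1$ such a corner is impossible when $\xi_+\in G(u)$. For $d\ge2$ it is possible, since an intermediate slope of a ridge can be a limit of gradients taken elsewhere. Theorem \ref{tridge} says that the required inequality then holds. To prove it, we take the small pieces of surface carrying those gradients and trade them for pieces with slopes close to $p$ and $q$.

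\subsection{The inequality along ridges}

We need two lemmas, which are proved in Section \ref{s3}. The first is a form of Poincar\'e's balayage for the Monge--Amp\`ere measure, with an estimate of Alexandrov--Bakelman--Pucci type.

\begin{lemma}\label{lsweep}
Let $w$ be a finite convex function on $\RRR^d$, let $D$ be an open ellipsoid, and let $\alpha$ be a measure with compact support in $D$ such that $0\le\alpha\le\nu_w$. There exist a convex function $\tilde w\ge w$, equal to $w$ outside $D$, and a measure $\tau\ge0$ on $\pl D$ such that $\nu_{\tilde w}=\nu_w-\alpha+\tau$. Moreover, $\int l\,d\tau=\int l\,d\alpha$ for all affine $l$, and
\begin{equation}\label{abp}
\int w\,d\tau-\int w\,d\alpha\le c_d\,|\alpha|\,\big(|D|\,\nu_w(D)\big)^{1/d},
\end{equation}
where $c_d$ depends only on $d$.
\end{lemma}

The second lemma provides ellipsoids for which \eqref{abp} forces mass to move along the segment $\pl u(x)$. It does not use optimality.

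\begin{lemma}\label{lthin}
Let $u\in\CCC_M$ and $v=u^*$. There is a set $N\subset\Om$ with $\HHH^{d-1}(N)=0$ such that for $x\in\Om\setminus N$ the set $I=\pl u(x)$ lies in a straight line and has the following property. Suppose that $I$ has more than one point, let $\eta$ be in its relative interior, and put
$$
V(\xi)=v(\xi)+u(x)-\langle x,\xi\rangle .
$$
Then there are a constant $C$ and an affine function $t=t(\xi)$, nonconstant on $I$ and vanishing at $\eta$, such that for every sufficiently small $r>0$ one can find numbers $h_j>0$ and open ellipsoids $D_j$ satisfying

{\rm(a)} $D_j\cap I=I\cap\{|t|<r\}$, and $\overline{D_j}\to I\cap\{|t|\le r\}$ in the Hausdorff metric;

{\rm(b)} $V\ge h_j$ on $\pl D_j\cap\{|t|\le r/2\}$;

{\rm(c)} $|D_j|\,\nu_v(D_j)\le C\,r\,h_j^d$.
\end{lemma}

Note that $V\ge0$ and $\{V=0\}=I$.

\begin{proof}[Proof of Theorem \ref{tridge}]
Take $N$ from Lemma \ref{lthin}, and let $x\notin N$. We may assume that $I=\pl u(x)$ has more than one point. It is enough to prove that
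\begin{equation}\label{three}
f(\xi^0)\le\beta f(p)+(1-\beta)f(q)
\end{equation}
whenever $p\ne q$ belong to $I$, $0<\beta<1$, and $\xi^0=\beta p+(1-\beta)q\in G(u)$. Indeed, \eqref{three} says that no left difference quotient of $f|_I$ at $\xi^0$ exceeds a right one. Any number between the two families of quotients can serve as the slope of $l$.

Fix an open ball $B\supset[p,q]$. Call a probability measure $m$ on $\overline B$ {\it reachable} if there are convex functions $w_k\ge v$, measures $\alpha_k,\sigma_k\ge0$ on $\overline B$, and positive numbers $\ve_k\to0$ such that
$$
w_k=v\ \text{ on }[p,q]\cup\{0\}\text{ and outside }B,
$$
$$
\alpha_k\le\nu_v,\qquad \nu_{w_k}=\nu_v-\alpha_k+\sigma_k,\qquad
\alpha_k/\ve_k\to\delta_{\xi^0},\qquad \sigma_k/\ve_k\to m\quad\text{weakly}.
$$
By (A) and the optimality of $u$, we then have $\int f\,d\sigma_k\ge\int f\,d\alpha_k$. Hence
\begin{equation}\label{reach}
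\int f\,dm\ge f(\xi^0)\quad\text{for every reachable }m.
\end{equation}
The measure $\delta_{\xi^0}$ is reachable. To see this, take $w_k=v$, let $\alpha_k=\sigma_k$ be the restriction of $\nu_v/k$ to the ball of radius $1/k$ about $\xi^0$, and put $\ve_k=|\alpha_k|$. This number is positive because $\xi^0\in G(u)$.

By a diagonal argument, the set of reachable measures is weakly closed. So among the reachable measures supported in $[p,q]$ and having barycenter $\xi^0$ there is one, $m$, that maximizes $\int|\xi|^2dm$. We claim that $\supp m\subset\{p,q\}$. Together with \eqref{reach}, this gives \eqref{three}.

Suppose that $\eta\in\supp m\cap(p,q)$. Apply Lemma \ref{lthin}, fixing $r$ so small that
$$
J:=I\cap\{|t|\le r\}\subset(p,q)\qquad\text{and}\qquad c_d(Cr)^{1/d}\le1/2 .
$$
Let $\chi:I\to[0,1]$ be continuous, with $\chi(\eta)=1$ and $\chi=0$ where $|t|\ge r/4$. The measure $m'=\chi m$ is nonzero. For large $j$ we have $\overline{D_j}\subset B$, and $0\notin D_j$ unless $0\in[p,q]$. Fix such a $j$ and extend $\chi$ to a continuous function $\chi_j:\RRR^d\to[0,1]$ with compact support in $D_j$.

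Let $w_k,\alpha_k,\sigma_k,\ve_k$ correspond to $m$. Since $\chi_j\sigma_k\le\sigma_k\le\nu_{w_k}$, Lemma \ref{lsweep} applies to $w_k$, $D_j$ and $\chi_j\sigma_k$. It gives functions $\tilde w_k$ and measures $\tau_k$ on $\pl D_j$ with
$$
\nu_{\tilde w_k}=\nu_v-\alpha_k+(1-\chi_j)\sigma_k+\tau_k .
$$
The convex function $\tilde w_k\ge v$ equals $v$ at $p$ and $q$, and $v$ is affine on $[p,q]$. So $\tilde w_k=v$ on $[p,q]$. The same equality holds at $0$ and outside $B$. Along a subsequence, $\tau_k/\ve_k$ converges to a measure $\tau^j$ on $\pl D_j$ with the same mass and barycenter as $m'$. Thus $m-m'+\tau^j$ is reachable.

Since $V-v$ is affine and $v\le w_k$, estimate \eqref{abp} yields
$$
\int V\,d\tau_k-\int V\chi_j\,d\sigma_k\le
c_d\,|\chi_j\sigma_k|\,\Big(|D_j|\big(\nu_v(D_j)+|\sigma_k|\big)\Big)^{1/d}+\int(w_k-v)\,d\sigma_k .
$$
The functions $w_k-v$ vanish on $[p,q]$, and they are uniformly Lipschitz because all subgradients of $w_k$ and $v$ lie in $\Om$. As $\sigma_k/\ve_k\to m$, the last integral is $o(\ve_k)$. Divide by $\ve_k$ and let $k\to\infty$. Using (c) and the equality $V=0$ on $I$, we get
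$$
\int V\,d\tau^j\le c_d\,|m'|\,(Cr)^{1/d}h_j\le\tfrac12\,|m'|\,h_j .
$$
By (b), at least half of the mass of $\tau^j$ lies in $\{|t|>r/2\}$. Hence $\int t^2d\tau^j\ge r^2|m'|/8$.

By (a), a subsequence of $\tau^j$ converges to a measure $\tau$ on $J$. The measure $m-m'+\tau$ is reachable, is supported in $[p,q]$, and has barycenter $\xi^0$. Furthermore,
$$
\int t^2\,d\tau\ge\frac{r^2}{8}|m'|>\frac{r^2}{16}|m'|\ge\int t^2\,dm'.
$$
On $I$ the function $|\xi|^2$ is a positive multiple of $t^2$ plus an affine function. This contradicts the choice of $m$.
\end{proof}

\subsection{Stretching the nose}

Here we prove Theorem \ref{tnose}. Write $\ell(\xi)=\langle x^0,\xi\rangle-z^0$. Since $S$ is nonempty and bounded, $x^0\in\inter\Om$ and $z^0<u(x^0)$. A translation in $x$ adds the same linear function to $v$, $\ell$ and $h_\Om$, so we may assume that $x^0=0$. Put $U=u-z^0$. Then $U(0)>0$, $U^*=v-\ell$, and $\overline S=\{U^*\le0\}$.

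For $\theta\in\SSS^{d-1}$ and $r>0$ let $g(r)=U(r\theta)/r$. This is a convex function of $1/r$. It is continuous where it is finite and tends to $+\infty$ as $r\to0$. Let $a=a(\theta)$ be its smallest minimum point, and let $y=y(\theta)=a\theta$. Then $g$ strictly decreases on $(0,a]$ and is nondecreasing on $[a,\infty)$.

The function $c(x)=\inf_{\lam>0}\lam U(x/\lam)$ is finite, convex and positively homogeneous, and $c(\theta)=g(a)$. Its graph is the cone circumscribed about $\epi(U)$ from the origin. A linear function lies below $c$ if and only if it lies below $U$. Thus $c$ is the support function of $\overline S$, and since $c(y)=U(y)$,
\begin{equation}\label{cone}
\pl c(\theta)=\{\xi\in\pl u(y):\ \langle\xi,\theta\rangle=c(\theta)\}\subset\overline S .
\end{equation}
Let $A=\{r\theta:\ 0\le r<a(\theta)\}$. Then
\begin{equation}\label{cap}
\pl u(x)\subset S\quad\text{for }x\in A.
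\end{equation}
Indeed, let $\xi\in\pl u(r\theta)$ with $0<r<a$. Then $(a-r)\langle\xi,\theta\rangle\le ag(a)-rg(r)<(a-r)g(r)$, so $U^*(\xi)=r\langle\xi,\theta\rangle-rg(r)<0$. For $r=0$ we have $U^*(\xi)=-U(0)<0$. Put
$$
F_{\rm cap}=\int_Af(\nabla u)\,dx,\qquad
F_{\rm cone}=\int_Af(\nabla c)\,dx=\frac1d\int_{\SSS^{d-1}}a(\theta)^df(\nabla c(\theta))\,d\theta .
$$

\subsubsection{The inward variation}

We show that
\begin{equation}\label{conecap}
F_{\rm cone}\le F_{\rm cap}.
\end{equation}
For $\lam>1$ define the convex function
$$
u_\lam(x)=z^0+\max\{U(x),\,\lam U(x/\lam)\}.
$$
On the ray with direction $\theta$, the second term is the larger one when $g(r/\lam)>g(r)$. By the monotonicity of $g$, these values of $r$ form an interval with endpoints $0$ and $b=b(\lam,\theta)$, where $a\le b\le\lam a$ and $b\theta\in\Om$.

By \eqref{cone} and \eqref{cap}, at each point $x=r\theta$ with $r\le a$ there is a subgradient $\xi\in\overline S$. By (ii),
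$$
u(x)=\langle x,\xi\rangle-v(\xi)\le\max_{\overline S}\,(h_\Om-v)<M .
$$
It follows that $u_\lam\in\CCC_M$ for $\lam$ close to 1. Also, $f(\nabla u)$ is bounded on $\{r\theta:r<b\}$, uniformly for $\lam$ close to 1. This is clear if $f$ is bounded. Otherwise, by (iii), all the points $y(\theta)$ lie in the compact set $\pl v(\overline S)\subset\inter\Om$.

In polar coordinates, the optimality of $u$ gives
$$
0\le F(u_\lam)-F(u)=\int_{\SSS^{d-1}}\Big[(\lam^d-1)\int_0^{b/\lam}-\int_{b/\lam}^{b}\Big]f(\nabla u(r\theta))\,r^{d-1}dr\,d\theta .
$$
Let $m_{\lam,\theta}$ be the image under $r\mapsto\nabla u(r\theta)$ of the probability measure on $(b/\lam,b)$ proportional to $r^{d-1}dr$. It is defined for almost all $\theta$. Dividing by $\lam^d-1$, we obtain
\begin{equation}\label{shell}
\frac1d\int_{\SSS^{d-1}}\Big(\frac b\lam\Big)^d\Big(\int f\,dm_{\lam,\theta}\Big)d\theta
\le\int_{\SSS^{d-1}}\int_0^{b/\lam}f(\nabla u(r\theta))\,r^{d-1}dr\,d\theta .
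\end{equation}
As $\lam\to1$, we have $b/\lam\to a$, and the right hand side tends to $F_{\rm cap}$. By Fatou's lemma, \eqref{conecap} will follow from \eqref{shell} once we prove that
\begin{equation}\label{jensen}
\liminf_{\lam\to1}\int f\,dm_{\lam,\theta}\ge f(\nabla c(\theta))\quad\text{for almost all }\theta .
\end{equation}

Let $N$ be the set from Theorem \ref{tridge}. The radial projection onto $\SSS^{d-1}$ is locally Lipschitz away from the origin. Hence, for almost all $\theta$, we have $y\notin N$ and $c$ is differentiable at $\theta$. Fix such a $\theta$ and put $\xi^0=\nabla c(\theta)$. By \eqref{cone} and (i), $\xi^0\in\pl u(y)\cap G(u)$. In both cases below, the measures $m_{\lam,\theta}$ are carried by a fixed compact set. Let $m$ be a weak limit point of them as $\lam\to1$. It is supported in $\pl u(y)$, and we must show that $\int f\,dm\ge f(\xi^0)$.

{\it Case 1: $y\in\inter\Om$.} For $\lam$ close to 1 we have $g(b/\lam)=g(b)$ by continuity. So the mean value of $\langle\nabla u(r\theta),\theta\rangle$ over $(b/\lam,b)$ equals
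$$
\frac{b\,g(b)-(b/\lam)\,g(b/\lam)}{b-b/\lam}=g(b),
$$
which tends to $c(\theta)$. The weight $r^{d-1}$ does not affect the limit. Thus the barycenter $\bar\xi$ of $m$ lies in $\pl u(y)$ and satisfies $\langle\bar\xi,\theta\rangle=c(\theta)$. By \eqref{cone}, $\bar\xi=\xi^0$. If $\xi^0$ is an endpoint of $\pl u(y)$, then $m=\delta_{\xi^0}$. Otherwise Theorem \ref{tridge} gives $\int f\,dm\ge\int l\,dm=f(\xi^0)$.

{\it Case 2: $y\in\pl\Om$.} Here $\xi^0\notin P(u)$, so $f$ is bounded by (iii). We have $b=a$, so $m_{\lam,\theta}$ and $m$ are supported in $\overline S$ by \eqref{cap}. Let $n$ be an outward normal to $\Om$ at $y$; then $\langle n,\theta\rangle>0$. The set $\pl u(y)$ contains the ray $\xi^0+tn$, $t\ge0$, and therefore lies in the line $\xi^0+\RRR n$. Since $\langle\xi,\theta\rangle\le c(\theta)=\langle\xi^0,\theta\rangle$ on $\overline S$, the measure $m$ is carried by the points $\xi^0+tn$ with $t\le0$. If $m\ne\delta_{\xi^0}$, then $\xi^0$ is in the relative interior of $\pl u(y)$, and Theorem \ref{tridge} provides $l$. This function is bounded above on the ray $t\ge0$, so it is nonincreasing in $t$. Hence $f\ge l\ge f(\xi^0)$ on $\supp m$.

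This proves \eqref{jensen}, and with it \eqref{conecap}.

\subsubsection{The outward variation}

Let $0\le s<1$ and $\kappa=1-s$. The function $x\mapsto\min_{\kappa\le\lam\le1}\lam U(x/\lam)$ is convex and lower semicontinuous. Its Legendre transform is $\max\{U^*,\kappa U^*\}=v+s(\ell-v)_+-\ell$, so the function equals $u^{(s)}-z^0$. The monotonicity of $g$ now gives
$$
u^{(s)}(x)-z^0=
\begin{cases}
\kappa U(x/\kappa), & x\in\kappa A,\\
c(x), & x\in A\setminus\kappa A,\\
U(x), & x\notin A.
\end{cases}
$$
This formula shows that $G(u^{(s)})\supset G(u)$ and that
$$
F(u^{(s)})=F(u)+(1-\kappa^d)(F_{\rm cone}-F_{\rm cap})\le F(u).
$$
By (A) and (ii), $u^{(s)}\in\CCC_M$. Thus $u^{(s)}$ is a solution, and Theorem \ref{tnose} is proved. \hfill$\Box$

\section{Proofs of technical statements}\label{s3}

\subsection{Proof of Lemma \ref{lrigid}}

Write $\ell_0(\xi)=\langle x^0,\xi\rangle-z^0$, and let $u_0=(\max\{v,\ell_0\})^*$. Then $x^0\in\inter\Om$ and $u_0(x^0)=z^0$. By hypothesis, $F$ takes the same value at all lower semicontinuous convex functions between $u_0$ and $u$.

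Take affinely independent points $p_0,\dots,p_d\in S_0$ and an interior point $p=\sum\beta_ip_i$ of their convex hull, with $\sum\beta_i=1$. Choose $\ve>0$ so that $v\le\ell_0-2\ve$ on this simplex. For every $\xi$ in the simplex we then have $u(x)\ge z^0+2\ve+\langle\xi,x-x^0\rangle$. Hence for $0<\delta<\ve$ the functions
$$
u_1(x)=\max\big\{u_0(x),\ z^0+\ve+\max_i\langle p_i,x-x^0\rangle\big\},
$$
$$
u_2(x)=\max\big\{u_1(x),\ z^0+\ve+\delta+\langle p,x-x^0\rangle\big\}
$$
lie between $u_0$ and $u$. They coincide outside the simplex $\Delta=\{x:\max_i\langle p_i-p,x-x^0\rangle\le\delta\}$, which shrinks to $x^0$ as $\delta\to0$.

For small $\delta$ we have $u_1>u_0$ on $\Delta$. Then $\nabla u_2=p$ in $\Delta$, while $\Delta$ splits into parts $\Delta_i$ on which $\nabla u_1=p_i$. Since $\int_\Delta\nabla(u_2-u_1)\,dx=0$, we get $|\Delta_i|=\beta_i|\Delta|$. The equality $F(u_2)=F(u_1)$ becomes $f(p)=\sum\beta_if(p_i)$. So $f$ is affine on every simplex in the open convex set $S_0$, and hence on $S_0$. \hfill$\Box$

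\subsection{Proof of Lemma \ref{lsweep}}

We use two classical facts \cite[Theorems 1.6.2 and 1.4.6]{G}. On a ball, there is a convex function, continuous up to the boundary, with any prescribed finite Monge--Amp\`ere measure and any prescribed continuous boundary values. Of two such functions with the same boundary values, the one with the smaller measure is the larger.

An affine change of variables multiplies all Monge--Amp\`ere measures by the same constant and preserves $|D|\,\nu_w(D)$. So we may take $D$ to be the unit ball. Let $\tilde w$ have the measure $\nu_w-\alpha$ in $D$ and equal $w$ on $\pl D$. Then $\tilde w\ge w$ in $D$. Extend $\tilde w$ by $w$ outside $D$. Comparing one-sided derivatives at the ends of a chord of $D$, we see that $\tilde w$ is convex on every line. For $\xi\in\pl D$ we have $\pl w(\xi)\subset\pl\tilde w(\xi)$. Hence $\nu_{\tilde w}=\nu_w-\alpha+\tau$ with a measure $\tau\ge0$ on $\pl D$.

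The remaining assertions involve only a neighborhood of $\overline D$. Adding $(|\xi|-2)_+^2$ to $w$ and $\tilde w$, we may assume that $U=w^*$ and $\tilde U=\tilde w^*$ are finite on $\RRR^d$. Let $\vphi=U-\tilde U\ge0$. If $x\in\pl w(\xi)$ for some $\xi\notin D$, then $\vphi(x)=0$. Thus $\vphi$ is a Lipschitz function with compact support, and
\begin{equation}\label{supp}
|\{\vphi>0\}|\le|\pl w(D)|=\nu_w(D).
\end{equation}
For every continuous function $\zeta$,
\begin{equation}\label{push}
\int\zeta\,d(\tau-\alpha)=\int\big[\zeta(\nabla\tilde U)-\zeta(\nabla U)\big]dx .
\end{equation}
For affine $\zeta$ this is zero, since $\int\nabla\vphi\,dx=0$. For $\zeta=w$ we use the relations $w(\nabla U)=\langle x,\nabla U\rangle-U$ and $w(\nabla\tilde U)\le\tilde w(\nabla\tilde U)=\langle x,\nabla\tilde U\rangle-\tilde U$ to get
\begin{equation}\label{vol}
\int w\,d(\tau-\alpha)\le\int\big(\vphi-\langle x,\nabla\vphi\rangle\big)dx=(d+1)\int\vphi\,dx .
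\end{equation}

We estimate the level sets of $\vphi$ by truncation, as is usual for Green's functions. Let $\psi=\tilde w-w$ and $\psi^t=\min\{\psi,t\}$ for $t>0$. Since $\psi=0$ on $\pl D$, formula \eqref{push} gives
\begin{equation}\label{energy}
\int\big[\psi^t(\nabla U)-\psi^t(\nabla\tilde U)\big]dx=\int\psi^t\,d\alpha\le t|\alpha| .
\end{equation}

Let $L$ be a line parallel to the $x_i$-axis. Denote by $w_L$ and $\tilde w_L$ the one-dimensional Legendre transforms of $U|_L$ and $\tilde U|_L$. Put $\psi_L=\tilde w_L-w_L\ge0$ and $\psi_L^t=\min\{\psi_L,t\}$. The Legendre transform preserves uniform distances, so $\sup\psi_L=\sup_L\vphi$.

The function $\psi_L$ vanishes outside $[-1,1]$. Indeed, let $|p|>1$ and let $x$ maximize $px_i-\tilde U(x)$ on $L$. There is $\xi\in\pl\tilde U(x)$ with $\xi_i=p$. Since $\tilde w=w$ near $\xi$, we have $x\in\pl w(\xi)$ and $\vphi(x)=0$. Therefore $w_L(p)\ge\tilde w_L(p)$.

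At a point $x\in L$ where $U$ and $\tilde U$ are differentiable,
$$
\psi(\nabla U(x))=\sup_{x'}\big[U(x)+\langle\nabla U(x),x'-x\rangle-\tilde U(x')\big]\ge\psi_L(U_{x_i}(x)),
$$
$$
\psi(\nabla\tilde U(x))=\inf_{x'}\big[U(x')-\tilde U(x)-\langle\nabla\tilde U(x),x'-x\rangle\big]\le\psi_L(\tilde U_{x_i}(x)).
$$
Both inequalities come from restricting $x'$ to $L$. Consequently, for almost all $L$ the integral over $L$ of the bracket in \eqref{energy} is at least
$$
\int_L\big[\psi_L^t(U_{x_i})-\psi_L^t(\tilde U_{x_i})\big]dx_i=\int\psi_L^t\,d(w_L'-\tilde w_L')=\int_{-1}^1\big((\psi_L^t)'\big)^2dp .
$$
This quantity is nonnegative. If $L$ meets $\{\vphi>t\}$, then $\psi^t_L$ has total variation at least $2t$, so the quantity is at least $2t^2$. By \eqref{energy}, the projection of $\{\vphi>t\}$ along each coordinate axis has $(d-1)$-dimensional measure at most $|\alpha|/(2t)$.

The Loomis--Whitney inequality \cite{LW} states that for a bounded open set $E$, the number $|E|^{d-1}$ does not exceed the product of the measures of these $d$ projections. Together with \eqref{supp}, it gives
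$$
\int\vphi\,dx\le\int_0^\infty\min\Big\{\nu_w(D),\ \Big(\frac{|\alpha|}{2t}\Big)^{d/(d-1)}\Big\}dt=\frac d2\,|\alpha|\,\nu_w(D)^{1/d}.
$$
Now \eqref{abp} follows from \eqref{vol}. \hfill$\Box$

\subsection{Lemma \ref{lcaps}}

For a convex function $\Phi$ and $H\ge0$, write
$$
\pl_H\Phi(x)=\{\xi:\ \Phi^*(\xi)+\Phi(x)-\langle x,\xi\rangle\le H\}.
$$
The next lemma is an affine invariant form of differentiability almost everywhere. The covering in its proof is a version of the cap covering of Ewald, Larman and Rogers \cite{ELR}; see also \cite{BL}.

\begin{lemma}\label{lcaps}
Let $\omega\subset\RRR^n$, $n\ge1$, be a convex body. Let $\Phi$ be a bounded lower semicontinuous convex function on $\omega$, equal to $+\infty$ outside $\omega$. Then almost every $x\in\omega$ is an interior point of differentiability with the following property. For each $\delta>0$ there are $\kappa>0$, positive numbers $H_j\to0$, and closed ellipsoids $E_j$ centered at the origin such that
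\begin{equation}\label{ell}
\pl_{\kappa H_j}\Phi(x)\subset\nabla\Phi(x)+\delta E_j,\qquad \nabla\Phi(x)+E_j\subset\pl_{H_j}\Phi(x).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\delta,\ve,H>0$. For $\xi\in\RRR^n$ the function $\Phi_\xi=\Phi-\langle\xi,\cdot\rangle+\Phi^*(\xi)$ has minimum zero. The {\it cap} $Q_H(\xi)=\{\Phi_\xi\le H\}$ is a convex body, and $|Q_{\lam H}(\xi)|\le\lam^n|Q_H(\xi)|$ for $\lam\ge1$. The {\it core} of a cap $Q$ with centroid $o$ is the set $(Q+o)/2$. Choose a maximal family of caps $Q_H(\xi_i)$ with disjoint cores, and put $Q_i=Q_{(4n+4)H}(\xi_i)$. The family is at most countable, and
\begin{equation}\label{sum}
\sum_i|Q_i|\le(8n+8)^n|\omega| .
\end{equation}

We claim that each cap $Q=Q_H(\xi)$ lies in some $Q_i$. By maximality, the core of $Q$ contains a point $z$ of some $Q_H(\xi_i)$. Let $y\in Q$ and $\gamma=1/(2n+1)$. Minkowski's inclusion $o-Q\subset n(Q-o)$ shows that the point $y'=z-\gamma(y-z)$ belongs to $Q$. The affine function $l=\Phi_{\xi_i}-\Phi_\xi$ satisfies $l(z)\le H$ and $l(y')\ge-H$. Hence $\gamma\,l(y)=(1+\gamma)l(z)-l(y')\le(2+\gamma)H$. So $\Phi_{\xi_i}(y)\le(4n+4)H$, which proves the claim.

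Fix $i$. By John's theorem, there are affine coordinates in which $Q_i$ lies between the balls of radii $1$ and $n$ about the origin. For slopes we use the dual coordinates. The function $\Psi=\Phi_{\xi_i}/H$ takes values in $[0,4n+4]$ on $Q_i$. For $0<\rho<1/2$, it is Lipschitz with constant $\Lambda=(4n+4)/\rho$ on the $\rho$-neighborhood of $Q'=(1-2\rho)Q_i$. For $x\in Q'$ and $0<t<\rho$, the width of $\pl_{t^2}\Psi(x)$ in the direction of a basis vector $e_k$ is at most
$$
\frac{\Psi(x+te_k)+\Psi(x-te_k)-2\Psi(x)}{t}+2t .
$$
The integral of the numerator over any chord of $Q'$ parallel to $e_k$ is at most $2\Lambda t^2$. Thus $\int_{Q'}\diam\pl_{t^2}\Psi(x)\,dx\le C_n(\Lambda+1)t$. We can therefore choose first $\rho$ and then $t$, depending only on $n,\delta,\ve$, so that
\begin{equation}\label{diam}
\diam\pl_{t^2}\Psi(x)\le\frac{\delta}{2n}\quad\text{for }x\in Q_i\setminus N_i,\qquad\text{where }|N_i|\le\ve|Q_i| .
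\end{equation}
Put $\kappa=t^2$ and $N(H)=\bigcup_iN_i$. By \eqref{sum}, $|N(H)|\le\ve(8n+8)^n|\omega|$.

Let $x\notin N(H)$ be an interior point of differentiability, and let $\xi=\nabla\Phi(x)$. Then $\Phi_\xi(x)=0$ and $x\in Q_H(\xi)\subset Q_i$ for some $i$. In the coordinates associated with $Q_i$, the cap $Q_H(\xi)$ lies within distance $2n$ of $x$. By convexity,
$$
\Phi_\xi(y)\ge H\Big(\frac{|y-x|}{2n}-1\Big)\quad\text{for all }y.
$$
This means that $\xi+E\subset\pl_H\Phi(x)$, where $E$ is the ball of radius $H/(2n)$ in the dual coordinates. By \eqref{diam}, $\pl_{\kappa H}\Phi(x)\subset\xi+\delta E$.

The number $\kappa$ does not depend on $H$. The set of points that belong to $N(1/k)$ for all large $k$ has measure at most $\ve(8n+8)^n|\omega|$. At every other interior point of differentiability, \eqref{ell} holds along a sequence $H_j\to0$. It remains to let $\ve\to0$ and to let $\delta$ run through a sequence tending to zero.
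\end{proof}

\subsection{Proof of Lemma \ref{lthin}}

We begin with the standard covering of the singular set by Lipschitz graphs. For distinct rational points $a,b\in\RRR^d$, let $K_{ab}$ be the set of $x\in\Om$ such that $\pl u(x)$ meets both balls of radius $|b-a|/10$ centered at $a$ and $b$. These sets cover all points at which $\pl u$ has more than one element.

Fix $a$ and $b$, and choose orthogonal coordinates $x=(x_1,x')$, $\xi=(\xi_1,\xi')$ with the first axis directed along $b-a$. The monotonicity of $\pl u$ gives $|x_1-\bar x_1|\le|x-\bar x|/5$ for $x,\bar x\in K_{ab}$. So the projection $x\mapsto x'$ has a Lipschitz inverse on $K_{ab}$. Put $\gamma=(a_1+b_1)/2$ and
$$
\Phi(x')=\min_{x_1}\big(u(x_1,x')-\gamma x_1\big).
$$
This function satisfies the hypotheses of Lemma \ref{lcaps} on the projection of $\Om$, and $\Phi^*(\xi')=v(\gamma,\xi')$. Let $N_{ab}$ consist of those $x\in K_{ab}$ for which the conclusion of Lemma \ref{lcaps} fails at $x'$. Then $\HHH^{d-1}(N_{ab})=0$. We set $N=\bigcup N_{ab}$.

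Let $x\in K_{ab}\setminus N$. The convex set $I=\pl u(x)$ has points strictly on both sides of the hyperplane $\xi_1=\gamma$, and so meets it. Hence $\Phi(x')=u(x)-\gamma x_1$, and
\begin{equation}\label{slice}
\pl_H\Phi(x')=\{\xi':\ V(\gamma,\xi')\le H\}\quad\text{for all }H\ge0 .
\end{equation}
Taking $H=0$, we see that $I$ meets the hyperplane only at $\zeta=(\gamma,\nabla\Phi(x'))$. Therefore $I$ is one-dimensional, and $\zeta$ is in its relative interior.

Let $e$ be the direction vector of $I$ with first coordinate 1. Introduce affine coordinates $(t,y)\in\RRR\times\RRR^{d-1}$ by $\xi=\eta+te+(0,y)$, and from now on write $V=V(t,y)$. In these coordinates $I$ is an interval of the $t$-axis, and $\zeta=(t_0,0)$. Choose $r_0>0$ and a compact interval $T$ in the interior of that interval, containing $t_0$ and $[-2r_0,2r_0]$. If $\beta>0$ is small enough, then for all $t,t'\in T$ one can write $t'=\beta t+(1-\beta)t''$ with $(t'',0)\in I$. Since $V$ is convex, nonnegative and zero on $I$,
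\begin{equation}\label{compare}
V(t',\beta y)\le V(t,y)\quad\text{for all }t,t'\in T,\ y\in\RRR^{d-1}.
\end{equation}

Apply Lemma \ref{lcaps} at $x'$ with $\delta=\beta^2/4$. By \eqref{slice}, we have $V(t_0,y)\le H_j$ for $y\in E_j$ and $V(t_0,y)>\kappa H_j$ for $y\notin\delta E_j$. The first inequality implies that $E_j$ shrinks to the origin, because the convex function $V(t_0,\cdot)$ vanishes only there. Let $\|\cdot\|_j$ be the norm with unit ball $(\beta/2)E_j$. By \eqref{compare}, for $|t|\le2r_0$,
\begin{equation}\label{bounds}
V(t,y)\le H_j\ \text{ if }\|y\|_j\le2,\qquad V(t,y)>\kappa H_j\ \text{ if }\|y\|_j>1/2 .
\end{equation}
For $0<r\le r_0$ define
$$
D_j=\{(t,y):\ t^2/r^2+\|y\|_j^2<1\},\qquad h_j=\kappa H_j .
$$
Property (a) is clear. On $\pl D_j\cap\{|t|\le r/2\}$ we have $\|y\|_j\ge\sqrt3/2$, so (b) follows from \eqref{bounds}.

To prove (c), let $Z_j=\{|t|<r_0,\ \|y\|_j<1\}$. Map $Z_j$ affinely onto the product of $(-1,1)$ and the unit ball. By \eqref{bounds}, $0\le V\le H_j$ on the doubled cylinder. So in the new coordinates all subgradients of $V$ on the cylinder itself have length at most $H_j$. The product $|Z_j|\,\nu_V(Z_j)$ is affine invariant, and $\nu_V=\nu_v$. Hence $|Z_j|\,\nu_v(Z_j)\le C_dH_j^d$. Since $D_j\subset Z_j$ and $|D_j|\le(r/r_0)|Z_j|$, we obtain (c) with $C=C_d/(r_0\kappa^d)$. This constant depends on neither $r$ nor $j$. \hfill$\Box$

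\end{document}
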